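# Information Costs and Equilibrium Multiplicity in Discrete Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether costlier information weakens or strengthens strategic interaction. I study binary-action games in which payoff shocks are independent and each player pays an entropy cost to learn about her own shock. For every log-concave prior, a higher cost makes the best response strictly steeper at every interior choice probability. Unimodality is not enough for this conclusion. For a log-concave prior with variance $\sigma^2$ and a unit cost $\lambda>0$, the maximal slope $K$ satisfies

$$\frac{\lambda+\sqrt{\lambda^2+\sigma^2/3}}{2\sigma^2}\le K\le\frac{\lambda+2\sigma}{\sigma^2},$$

and both bounds are attained. They give the best possible thresholds, in terms of costs and variances, for the equilibrium to be unique at all base payoffs. I also compute the limit of $K$ for log-concave priors as the cost vanishes. It can be twice the maximal slope under free information, so an arbitrarily small cost can destroy uniqueness.

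## 1 Introduction

Empirical models of entry usually take the information of firms as given. Jeong (2025) lets each firm choose, at an entropy cost, what to learn about its own profit shock. In his airline application, seven of eight payoff coefficients are smaller in magnitude than in the standard private-information model, several by a factor near four. His condition for a unique equilibrium involves derivatives of a fixed-point map at endogenous choice probabilities, and it does not reveal the role of the information cost.

Both observations lead to one question. Does costlier information make a player more or less responsive to observed payoffs, and hence to her rivals?

Two forces are at work. Given the shock, choice follows a logit rule whose noise scale is the unit cost of information. More noise flattens the best response, and in quantal response models enough noise gives uniqueness (McKelvey and Palfrey, 1995). Under rational inattention, however, the intercept of the logit rule is the player's own log-odds of entry. It moves with payoffs and amplifies their effect.

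I show that the second force prevails for every log-concave prior, at every cost and every interior choice probability (Proposition 2). Holding such a prior fixed, the competitive effect recovered from given choice probabilities strictly shrinks as the assumed cost rises. Holding competitive effects fixed, a higher cost moves the game toward multiplicity. The monotonicity fails for some symmetric unimodal priors.

Next, I find the smallest and largest values of the maximal slope over log-concave priors with a given variance (Proposition 3). Consider two players with strategic effects $\delta_i$, variances $\sigma_i^2$ and costs $\lambda_i>0$. With log-concave priors, the equilibrium is unique at all base payoffs if

$$\delta_1\delta_2<\prod_{i=1}^2\frac{\sigma_i^2}{\lambda_i+2\sigma_i}.\tag{1}$$

With any prior densities, there are multiple equilibria at some base payoffs if

$$\delta_1\delta_2>\prod_{i=1}^2\frac{2\sigma_i^2}{\lambda_i+\sqrt{\lambda_i^2+\sigma_i^2/3}}.\tag{2}$$

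Neither threshold can be improved.

Finally, I determine when the private-information model correctly describes cheap information. For a log-concave prior, the maximal slope is continuous at zero cost if and only if the density at each end of its support is at most half its peak (Proposition 5).

This paper contributes to the literature on uniqueness in discrete games. With free private information, uniqueness follows when shocks are dispersed relative to strategic effects (Brock and Durlauf, 2001; Morris and Shin, 2006; Aradillas-Lopez, 2010). My results say how much dispersion is needed when the shocks must be learned. In the common-state coordination game of Yang (2015), a high entropy cost gives uniqueness and a low cost gives multiplicity. Morris and Yang (2022) and Denti (2023) study selection in such games under other learning technologies. With independent log-concave shocks, the cost works in the direction opposite to Yang's.

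The paper also builds on work on rationally inattentive discrete choice (Matějka and McKay, 2015; Caplin, Dean and Leahy, 2019). The closest contribution is Wang (2026), which represents the binary choice probability as the distribution function of a threshold and derives an identity for its variance. That identity shows that the threshold has a smaller variance than under free information. Wang's numerical illustration and counterfactuals also show responsiveness rising with the cost. A variance comparison does not order slopes, and it cannot bound them from above. These are the two steps that Propositions 2 and 3 supply. I use the identity for the lower bound. It appears earlier, as a statement about free multiplicative convolution, in Haagerup and Möller (2013, Proposition 2).

The proofs use the sign-crossing method of Karlin and Studden (1966). The comparison with two-sided exponential laws is modeled on the moment-matching argument of Eskenazis, Nayar and Tkocz (2018).

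Section 2 describes the model and reduces uniqueness to a question about slopes. Section 3 gives the main results. Section 4 applies them to Jeong's specifications, and Section 5 concludes. The Appendix contains the proofs.

**Notation.** I write $\Lambda(x)=1/(1+e^{-x})$, $\ell=\Lambda^{-1}$ and $q=1-p$. Vectors and matrices are in bold. Player subscripts are dropped in statements about one player.

## 2 Model

I use the model of Jeong (2025), allowing any finite number $n$ of players.

### 2.1 Payoff and Information Structure

Player $i$ chooses $Y_i\in\{0,1\}$ and receives

$$Y_i\Big(\pi_i+\sum_{j\ne i}\delta_{ij}Y_j+\varepsilon_i\Big).$$

The base payoffs $\pi_i$ and strategic effects $\delta_{ij}$ are commonly known. They may depend on covariates, which I hold fixed. Let $\boldsymbol\Delta=(\delta_{ij})$ have zero diagonal. With two players, I write $\delta_1=\delta_{12}$ and $\delta_2=\delta_{21}$. The following assumption is maintained throughout.

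**Assumption 1.**

1. The shocks are independent, and $\varepsilon_i$ has a density $f_i$ with finite variance $\sigma_i^2$.
2. Before acting, player $i$ privately chooses a signal about $\varepsilon_i$. The pairs of shock and signal are independent across players. She pays $\lambda_i>0$ times the mutual information between her signal and her shock.

A prior is *log-concave* if $\log f$ is concave, with the value $-\infty$ allowed. The normal, logistic, extreme value, uniform and exponential priors are examples.

### 2.2 Strategy and Equilibrium

Suppose a player's expected payoff from entry, excluding the shock, is $v$. By Matějka and McKay (2015, Lemma 2), her optimal probability of entry is

$$G_\lambda(v)=\arg\max_{p\in[0,1]}\ \mathrm E\log\big(1-p+pe^{(v+\varepsilon)/\lambda}\big).\tag{3}$$

If this probability $p$ is interior, she enters with probability $\Lambda(\ell(p)+(v+\varepsilon)/\lambda)$ given $\varepsilon$.

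**Definition 1.** An equilibrium is a vector $\mathbf p\in[0,1]^n$ such that $p_i=G_i(\pi_i+(\boldsymbol\Delta\mathbf p)_i)$ for all $i$, where $G_i$ is (3) for player $i$.

The fixed-point equation in Jeong (2025) is also solved by $p_i=0$ and $p_i=1$, whether or not they are optimal. Definition 1 counts them only when they are optimal.

The inverse of $G_\lambda$ is easier to study than $G_\lambda$ itself. Define

$$L(t)=\mathrm E\,\Lambda\Big(\frac{t+\varepsilon}{\lambda}\Big),\qquad Q_\lambda(p)=L^{-1}(p)-\lambda\ell(p).$$

For $p\in(0,1)$, put

$$t=L^{-1}(p),\qquad X=\frac{t+\varepsilon}{\lambda},\qquad U=\Lambda(X),\qquad J=\mathrm E[U(1-U)].\tag{4}$$

Thus $U$ is the conditional probability of entry, and $\mathrm EU=p$.

**Lemma 1.** The function $Q_\lambda$ is smooth, and

$$Q_\lambda'(p)=\lambda\Big(\frac1J-\frac1{pq}\Big)=\frac{\lambda\operatorname{Var}U}{pqJ}.\tag{5}$$

This derivative is bounded away from zero. The best response $G_\lambda$ equals $Q_\lambda^{-1}$ on the range of $Q_\lambda$, zero below that range, and one above it.

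*Proof.* See Appendix A.1.

The slope of the best response at probability $p$ is therefore $1/Q_\lambda'(p)$. I call

$$K(\lambda)=\sup_{0<p<1}\frac1{Q_\lambda'(p)}$$

the *maximal slope*. It is the Lipschitz constant of $G_\lambda$. The index $\lambda=0$ denotes the private-information model. There $G_0(v)=\Pr(v+\varepsilon>0)$, the function $Q_0$ is the quantile function of $-\varepsilon$, and $K(0)=\operatorname{ess\,sup}f$.

### 2.3 Equilibrium Existence and Uniqueness

An equilibrium exists by Brouwer's theorem. Uniqueness across all base payoffs depends on the priors and costs through $\mathbf K=\operatorname{diag}(K_1,\dots,K_n)$.

**Proposition 1.**

1. If every principal minor of $\mathbf I-\mathbf K\boldsymbol\Delta$ is positive, the equilibrium is unique for every $\boldsymbol\pi\in\mathbb R^n$.
2. If some principal minor is negative, there are at least two equilibria for some $\boldsymbol\pi$.

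With two players, these cases are $\delta_1\delta_2K_1K_2<1$ and $\delta_1\delta_2K_1K_2>1$. The same statements hold at zero costs if the densities are bounded.

*Proof.* See Appendix A.2.

This is a determinant criterion in the tradition of Gale and Nikaido (1965) and Sandberg and Willson (1969). I leave aside the boundary case in which the smallest minor is zero. The remaining task is to understand $K$.

## 3 The Effect of Information Costs

### 3.1 Comparative Statics

The first main result signs the effect of the cost on the whole best response.

**Proposition 2.** Suppose the prior is log-concave. Then

$$\frac{\partial}{\partial\lambda}Q_\lambda'(p)<0\qquad\text{for all }\lambda>0\text{ and }p\in(0,1).$$

Consequently, for $0<p<p'<1$, the difference $Q_\lambda(p')-Q_\lambda(p)$ is strictly decreasing in $\lambda\in[0,\infty)$. The maximal slope $K(\lambda)$ is nondecreasing on $[0,\infty)$.

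*Proof.* See Appendix A.4.

In words, a player with a higher cost needs a smaller payoff change to move between any two entry probabilities. This has implications for uniqueness, identification and counterfactuals.

**Corollary 1.** Fix log-concave priors.

1. Fix $\boldsymbol\Delta$. The condition in Proposition 1(1) is preserved when costs fall, and the condition in Proposition 1(2) is preserved when costs rise.
2. Let $n=2$. Suppose a shifter excluded from player $i$'s payoff moves the observed probabilities from $(p_i,p_j)$ to $(p_i',p_j')$, where $p_j\ne p_j'$ and $p_i,p_i'$ are distinct and interior. The implied strategic effect is
$$\delta_i=\frac{Q_{\lambda_i}(p_i')-Q_{\lambda_i}(p_i)}{p_j'-p_j}.$$
Its absolute value is strictly decreasing in the assumed cost $\lambda_i\ge0$.
3. Fix $\delta_{ij}\ge0$ and $\mathbf p^*\in(0,1)^n$. For each cost vector, calibrate $\boldsymbol\pi$ so that $\mathbf p^*$ is an equilibrium. After a given nonnegative subsidy is added to $\boldsymbol\pi$, the largest equilibrium is nondecreasing in every cost.

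*Proof.* See Appendix A.5.

### 3.2 Sharp Bounds

The second main result bounds the maximal slope using only the cost and the variance.

**Proposition 3.** Fix $\lambda>0$ and $\sigma>0$.

1. Every log-concave prior with variance $\sigma^2$ satisfies
$$K(\lambda)\le\frac{\lambda+2\sigma}{\sigma^2}.$$
The exponential prior attains this bound.
2. Every prior with variance $\sigma^2$ satisfies
$$K(\lambda)\ge\frac{\lambda+\sqrt{\lambda^2+\sigma^2/3}}{2\sigma^2}.$$
Up to location, exactly one prior attains this bound. Its density is symmetric and is concave on a bounded support, so it is log-concave.

*Proof.* See Appendices A.6 and A.7.

Propositions 1 and 3 give conditions (1) and (2). If the inequality in (1) is strictly reversed, exponential priors produce multiplicity at some base payoffs. If the inequality in (2) is strictly reversed, the priors in part 2 produce uniqueness at all base payoffs. Hence both thresholds are sharp.

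For every log-concave prior, the bounds imply $0<K(\lambda)-\lambda/\sigma^2\le2/\sigma$. When the cost is large relative to $\sigma$, the maximal slope is close in ratio to cost divided by variance, whatever the shape of the prior.

**Example 1 (Unimodality is not enough).** Let $f(x)=|x|^{-1/2}/4$ on $[-1,1]$. As $\lambda\downarrow0$, $Q_\lambda$ converges pointwise to $Q_0$, which has arbitrarily flat chords. Hence $K(\lambda)\to\infty$. By Proposition 3(2), $K(\lambda)\to\infty$ also as $\lambda\to\infty$, whereas $K(1)$ is finite. Consider two players with this prior, a common cost, and $\delta_1=\delta_2\in(-1/K(1),0)$. Uniqueness at all base payoffs holds at $\lambda=1$. It fails when information is sufficiently cheap and when it is sufficiently expensive. $\square$

Other features of the prior give upper bounds that do not require log-concavity.

**Proposition 4.**

1. If $f\le1/(2a)$, then $1/K(\lambda)\ge a\coth(a/\lambda)-\lambda$. Equality holds for the uniform prior on $[-a,a]$.
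2. If $f$ is absolutely continuous on $\mathbb R$ with finite Fisher information $\mathcal I=\int (f')^2/f$, then
$$K(\lambda)\le\frac{\mathcal I}{2}\Big(\lambda+\sqrt{\lambda^2+1/\mathcal I}\Big).$$

*Proof.* See Appendix A.8.

**Example 2 (Normal prior).** Here $\mathcal I=1/\sigma^2$, so

$$\frac{\lambda+\sqrt{\lambda^2+\sigma^2/3}}{2\sigma^2}\le K(\lambda)\le\frac{\lambda+\sqrt{\lambda^2+\sigma^2}}{2\sigma^2}.$$

At $\lambda=\sigma=1$, this gives $1.07<K<1.21$. The maximal slope of the probit model is about $0.40$. $\square$

### 3.3 Comparison to Free Information

For a log-concave density, it is known that $1/(\sqrt{12}\,\sigma)\le\sup f\le1/\sigma$ (Fradelizi, 1999). As $\lambda\downarrow0$, the lower bound in Proposition 3 converges to the first constant, but the upper bound converges to twice the second. The next result locates the source of this gap.

**Proposition 5.** Suppose the prior is log-concave. Let $f_-$ and $f_+$ be the limits of its density at the two ends of its support, taken from inside. Then

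$$\lim_{\lambda\downarrow0}K(\lambda)=\max\{\sup f,\ 2f_-,\ 2f_+\}.$$

*Proof.* See Appendix A.9.

The limit at an infinite end is zero. For a normal prior, the uniqueness threshold is therefore continuous at zero cost.

**Example 3 (Uniform prior).** Let two players have uniform priors on $[-a,a]$ and a common strategic effect with $a<|\delta|<2a$. With free information, $K=1/(2a)$ and the equilibrium is unique at all base payoffs. With any positive costs, $K\ge1/a$ by Propositions 2 and 5, and some base payoffs admit multiple equilibria. These base payoffs may depend on the costs. $\square$

## 4 Application

I apply the bounds to the three specifications in Jeong (2025), using his normalization $\lambda_i=1$.

| Specification | Prior | $\delta_1\delta_2$ | Upper bound on $K_i$ | Upper bound on $\delta_1\delta_2K_1K_2$ |
|---|---|---|---|---|
| Parametric experiment | $N(0,4)$ | $1.69$ | $0.405$ | $0.28$ |
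| Semiparametric experiment | Uniform on $[-5,5]$ | at most $14.52$ | $0.25$ | $0.91$ |
| Airline point estimates | $N(0,1)$ | $0.0059$ | $1.21$ | $0.009$ |

In each case the equilibrium is unique in every market. The semiparametric design is close to the threshold. Its competitive effects reach $3.81$ in magnitude, and the threshold for a common effect is $5\coth5-1\approx4.00$. With free information, the threshold would be $10$.

The airline conclusion does not depend on normality. Hold the estimated competitive effects fixed, and take any log-concave priors with unit variance and a common cost. By (1) and (2), uniqueness at all base payoffs holds for $\lambda\le11$ and fails for $\lambda\ge13.1$.

Proposition 2 also offers an explanation for the smaller coefficients under costly information: the model needs less payoff variation to produce the same variation in entry. This is a statement about population choice probabilities. It does not order each coefficient of two separately estimated parametric models.

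## 5 Conclusion

In binary games with independent log-concave shocks and entropy costs, costlier information steepens best responses. The maximal slope exceeds $\lambda/\sigma^2$ by at most $2/\sigma$, and its sharp bounds give uniqueness conditions that can be checked without solving the game. The analysis assumes that players learn only about their own shocks. It does not cover correlated shocks or learning about rivals.

## Appendix A: Proofs

Two symmetries are used repeatedly. *Reflection* replaces $\varepsilon$ by $-\varepsilon$, which exchanges $p$ with $q$ and $U$ with $1-U$. *Scaling* replaces $(\varepsilon,\lambda)$ by $(\varepsilon/\lambda,1)$, which divides $Q_\lambda$ by $\lambda$. I write $f_X$ for the density of $X$ in (4).

### A.1 Proof of Lemma 1

The function $L$ is smooth in $(t,\lambda)$ and increases from zero to one, with $L'(t)=J/\lambda$. Since $pq-J=\operatorname{Var}U>0$, formula (5) follows and $Q_\lambda'>0$.

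At an interior $p$, the derivative of the objective in (3) is

$$\frac{L(v+\lambda\ell(p))-p}{pq}.$$

It has the sign of $v-Q_\lambda(p)$. This gives the description of $G_\lambda$.

Because $J\le p$, we have $Q_\lambda'(p)\ge\lambda\operatorname{Var}(U/p)$. Suppose $Q_\lambda'(p)\to0$ along a sequence with $p\to0$. Then $U/p\to1$ in probability, so $X-\log p\to0$ in probability. This is impossible, since $X$ is a translate of the fixed nondegenerate variable $\varepsilon/\lambda$. Reflection handles $p\to1$. $\square$

I record two further facts. First, $L$ is the distribution function of $\lambda\xi-\varepsilon$, where $\xi$ is an independent standard logistic variable. Hence $Q_\lambda\to Q_0$ pointwise as $\lambda\downarrow0$ whenever the support of the prior is an interval.

Second, if $\varepsilon$ is bounded above, then $e^{-t/\lambda}U\to e^{\varepsilon/\lambda}$ boundedly as $t\to-\infty$. In that case (5) gives

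$$\lim_{p\downarrow0}Q_\lambda'(p)=\lambda\left(\frac{\mathrm Ee^{2\varepsilon/\lambda}}{(\mathrm Ee^{\varepsilon/\lambda})^2}-1\right).\tag{6}$$

### A.2 Proof of Proposition 1

Define $\mathcal D(\mathbf g)=\det(\mathbf I-\operatorname{diag}(\mathbf g)\boldsymbol\Delta)$ on the box $\prod_i[0,K_i]$. This function is affine in each coordinate. It equals one at the origin, and its values at the other vertices are the principal minors of $\mathbf I-\mathbf K\boldsymbol\Delta$.

In case 1, $\mathcal D$ is therefore positive on the box. Each $G_i$ is nondecreasing and $K_i$-Lipschitz, so the difference $\mathbf x$ of two equilibria satisfies $\mathbf x=\operatorname{diag}(\mathbf g)\boldsymbol\Delta\mathbf x$ for some $\mathbf g$ in the box. Hence $\mathbf x=\mathbf 0$.

In case 2, $\mathcal D$ takes both signs in the interior of the box, so it vanishes at an interior point $\mathbf g$. Choose $\mathbf x\ne\mathbf 0$ with $x_i=g_iy_i$ for all $i$, where $\mathbf y=\boldsymbol\Delta\mathbf x$.

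Each $G_i$ has derivative greater than $g_i$ somewhere. After scaling $\mathbf x$ down, the chord slope

$$\frac{G_i(v+y_i)-G_i(v)}{y_i}$$

therefore exceeds $g_i$ at some $v$, for each $i$ with $y_i\ne0$. This slope is continuous in $v$ and tends to zero as $v\to\infty$. It equals $g_i$ at some $v_i$. If $y_i=0$, choose any $v_i$.

Set $p_i=G_i(v_i)$ and $\boldsymbol\pi=\mathbf v-\boldsymbol\Delta\mathbf p$. Then both $\mathbf p$ and $\mathbf p+\mathbf x$ are equilibria. $\square$

### A.3 A Crossing Lemma

Call a list $(\phi_0,\dots,\phi_N)$ of smooth functions on $(0,1)$ *admissible* if the Wronskian of $(\phi_0,\dots,\phi_k)$ is everywhere positive for each $k\le N$. For such a list,

$$\det[\phi_i(u_j)]_{i,j=0}^k>0\qquad\text{whenever }u_0<\dots<u_k\text{ and }k\le N$$

(Karlin and Studden, 1966, Chapter XI, Theorem 1.1). Computing Wronskians shows that $(1,u,u^2,\phi)$ is admissible if $\phi'''>0$. The list $(1,u,u^2,\phi,\psi)$ is admissible if, in addition, $(\psi'''/\phi''')'>0$.

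A function has a given *sign pattern* if $(0,1)$ splits into consecutive, possibly empty, intervals on which it has those weak signs almost everywhere.

**Lemma 2.** Let $(\phi_0,\dots,\phi_N)$ be admissible, and let each $\rho\phi_i$ be integrable. Suppose $\rho$ has an alternating sign pattern of length $N+1$ ending in $+$, and $\int\rho\phi_i=0$ for $i<N$. Then $\int\rho\phi_N\ge0$. The inequality is strict unless $\rho=0$ almost everywhere.

*Proof.* Delete intervals of length zero and merge neighbors with the same sign. Let $u_1<\dots<u_k$ be the remaining division points, so that $k\le N$.

Let $P(u)$ be the determinant of $(\phi_0,\dots,\phi_k)$ evaluated at $(u_1,\dots,u_k,u)$. It has the sign of $\prod_j(u-u_j)$, and it is a linear combination of $\phi_0,\dots,\phi_k$ with a positive coefficient on $\phi_k$. Thus $\rho P$ has one sign. If $k<N$, its integral is zero and $\rho=0$. If $k=N$, then $\rho P\ge0$ and its integral is a positive multiple of $\int\rho\phi_N$. $\square$

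### A.4 Proof of Proposition 2

**Step 1: The derivative.** Let $\widetilde{\mathrm E}$ denote expectation after reweighting by $U(1-U)/J$. Under this law, $U$ has density $g(u)=f_X(\ell(u))/J$, and

$$\widetilde{\mathrm E}\frac1U=\frac qJ,\qquad\widetilde{\mathrm E}\frac1{1-U}=\frac pJ.$$

Hold $p$ fixed. Differentiating $\mathrm E\Lambda(X)=p$ gives $\partial_\lambda t=\widetilde{\mathrm E}X$, and hence $\partial_\lambda X=(\widetilde{\mathrm E}X-X)/\lambda$. Since $\Lambda''=\Lambda'(1-2\Lambda)$, it follows that $\partial_\lambda J=2J\,\widetilde{\operatorname{Cov}}(U,X)/\lambda$. By (5),

$$J\,\partial_\lambda Q_\lambda'(p)=1-\frac Jp-\frac Jq-2\,\widetilde{\operatorname{Cov}}(U,X).\tag{7}$$

Let $m=\widetilde{\mathrm E}U$ and $h=1/\widetilde{\mathrm E}[1/U]=J/q$ be the arithmetic and harmonic means, so that $0<h<m<1$. I will prove

$$2\,\widetilde{\operatorname{Cov}}(U,\log U)>m-h.\tag{8}$$

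Reflection then gives $2\,\widetilde{\operatorname{Cov}}(1-U,\log(1-U))>1-m-J/p$. Since $X=\log U-\log(1-U)$, adding the two inequalities shows that (7) is negative.

**Step 2: A comparison density.** Consider the probability densities

$$g_{b,r}(u)\propto\Big(\frac u{1-u}\Big)^b\,\mathbf 1\{u<r\},$$

where either $0<r<1$ and $b>0$, or $r=1$ and $0<b<1$. On $(0,r)$, the function $\log g-\log g_{b,r}$ is concave in $\ell(u)$. The part of $(0,r)$ where $g>g_{b,r}$ is therefore an interval.

Both means of $g_{b,r}$ are continuous in $(b,r)$. They are strictly increasing in $b$, by the monotone likelihood ratio. For $r<1$, the harmonic mean runs from $0$ to $r$. For $r=1$, the law is Beta$(1+b,1-b)$, with harmonic mean $b$ and arithmetic mean $(1+b)/2$. Thus each $r\in(h,1]$ has a unique $b(r)$ that gives harmonic mean $h$. The function $b(r)$ is continuous, and $b(1)=h$.

For $r$ close to $h$, the arithmetic mean of $g_{b(r),r}$ is less than $r$, and so less than $m$.

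At $r=1$, the function $(g_{h,1}-g)/u$ has pattern $(+,-,+)$ and is orthogonal to $1$ and $u$. It is not zero, because $g/(1-u)$ is integrable and $g_{h,1}/(1-u)$ is not. By Lemma 2, the arithmetic mean of $g_{h,1}$ exceeds $m$.

Hence some $g_*=g_{b,r}$ with $r<1$ has arithmetic mean $m$ and harmonic mean $h$. The function $(g-g_*)/u$ has pattern $(-,+,-,+)$ and is orthogonal to $1,u,u^2$. The function $\phi(u)=u(u-m)\log u$ has $\phi'''=2/u+m/u^2>0$. Lemma 2 gives

$$\int(u-m)\log u\;g(u)\,du\ \ge\ \int(u-m)\log u\;g_*(u)\,du.$$

It therefore suffices to prove (8) under $g_*$.

**Step 3: The inequality under $g_*$.** Write $\mathrm E_*$ for this law. Put $\kappa=r(1-r)g_*(r-)>0$ and $W=\log(r/U)$. Since $u(1-u)g_*'=bg_*$, integration by parts gives

$$\mathrm E_*\big[(1+b-2U)\chi(U)+U(1-U)\chi'(U)\big]=\kappa\chi(r)$$

for $\chi(u)=1$, $1/u$ and $\log(u/r)$. The boundary terms at zero vanish because $b>0$. The three identities read

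$$1+b-2m=\kappa,\qquad\frac bh-1=\frac\kappa r,\qquad2\operatorname{Cov}_*(U,\log U)=1-m-\kappa\,\mathrm E_*W.$$

Combining them and using $h/r=1/\mathrm E_*e^W$,

$$2\operatorname{Cov}_*(U,\log U)-m+h=\kappa\Big(1-\mathrm E_*W-\frac1{\mathrm E_*e^W}\Big).\tag{9}$$

The density of $W$ on $(0,\infty)$ is proportional to $e^{-(1+b)w}(1-re^{-w})^{-b}$. The binomial series has positive coefficients, so $W$ is a nondegenerate mixture of exponential laws. Their means are $1/(1+b+k)<1$, for $k=0,1,\dots$. If $\mu$ denotes the random mean, Jensen's inequality gives

$$\mathrm E_*e^W=\mathrm E\frac1{1-\mu}>\frac1{1-\mathrm E\mu}=\frac1{1-\mathrm E_*W}.$$

Hence (9) is positive, which proves (8).

Integrating over $p$ gives the claim about differences for $\lambda>0$. It extends to $\lambda=0$ because $Q_\lambda\to Q_0$. Finally, $1/K(\lambda)$ is the infimum of the chord slopes of $Q_\lambda$, so $K$ is nondecreasing. $\square$

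### A.5 Proof of Corollary 1

The two conditions in Proposition 1 say, respectively, that $\mathcal D$ is positive everywhere and negative somewhere on the box in A.2. The box grows with the costs, which proves part 1.

For part 2, subtract the equations $Q_{\lambda_i}(p_i)=\pi_i+\delta_ip_j$ at the two observations and apply Proposition 2.

For part 3, let $\mathbf s\ge\mathbf 0$ be the subsidy. The best response map has coordinates

$$G_i\big(Q_i(p_i^*)+s_i+(\boldsymbol\Delta(\mathbf p-\mathbf p^*))_i\big).$$

It is monotone and maps $[\mathbf p^*,\mathbf 1]$ into itself, so its largest fixed point lies in that set. For $y\ge0$,

$$G_i(Q_i(p_i^*)+y)=\sup\{p\in[p_i^*,1):Q_i(p)-Q_i(p_i^*)\le y\}.$$

This is nondecreasing in $\lambda_i$ by Proposition 2. By Tarski's theorem, so is the largest fixed point. $\square$

### A.6 Proof of Proposition 3(1)

By scaling, let $\lambda=1$. Define

$$\varphi(s)=\frac{s^2}{1+2s},\qquad J_d(p)=\frac{pq}{1+dpq}.$$

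The function $\varphi$ is increasing on $[0,\infty)$. By (5), the claim is that every log-concave $X$ with standard deviation $\sigma$ satisfies

$$\mathrm E\Lambda'(X)\le J_{\varphi(\sigma)}\big(\mathrm E\Lambda(X)\big).\tag{10}$$

**Step 1: Reduction to two-sided exponential laws.** Let $\eta_1,\eta_2$ be independent unit exponential variables. For $\theta\in[0,1]$, put $W_\theta=\theta\eta_1-(1-\theta)\eta_2$. For each $s>0$, choose the unique $\alpha$ with $\mathrm E\Lambda(\alpha+sW_\theta)=p$.

The second moment $\mathrm E[\Lambda(\alpha+sW_\theta)^2]$ is then strictly increasing in $s$. To see this, take $s'>s$ with its location $\alpha'$. The difference $\Lambda(\alpha'+s'w)-\Lambda(\alpha+sw)$ has mean zero under the law of $W_\theta$ and crosses zero once from below. The corresponding sum is strictly increasing in $w$, so their product has positive mean.

This second moment tends to $p^2$ as $s\to0$. It tends to $p$ as $s\to\infty$, because the density of $sW_\theta$ is at most $1/s$ and $\Lambda-\Lambda^2$ has integral one.

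Since $p^2<\mathrm EU^2<p$, there is a unique $X_\theta=\alpha+sW_\theta$ for which $\Lambda(X_\theta)$ and $U$ have the same first two moments. By joint continuity and strict monotonicity, its parameters are continuous in $\theta$.

The list $(1,u,u^2,\ell,\ell^2)$ is admissible. Indeed, $\ell'''=2u^{-3}+2(1-u)^{-3}>0$. With $y=2u-1$,

$$\frac{(\ell^2)'''}{\ell'''}=4\operatorname{artanh}y+\frac{12y}{1+3y^2},$$

and the derivative of this expression in $y$ is

$$\frac4{1-y^2}+\frac{12(1-3y^2)}{(1+3y^2)^2}\ge4-\frac32>0.$$

Let $\rho_\theta$ be the density of $U$ minus that of $\Lambda(X_\theta)$. On each side of its mode, the density of $X_\theta$ is log-affine or zero. On each side, the set where $f_X$ exceeds it is therefore an interval. It follows that $-\rho_\theta$ has pattern $(+,-,+,-,+)$. In the two one-sided cases, $\rho_0$ and $-\rho_1$ have pattern $(-,+,-,+)$.

Lemma 2 with $N=3$ gives $\mathrm EX_0\le\mathrm EX\le\mathrm EX_1$. Choose $\theta$ with $\mathrm EX_\theta=\mathrm EX$. Lemma 2 with $N=4$ then gives $\operatorname{Var}X_\theta\ge\operatorname{Var}X$.

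The variables $X$ and $X_\theta$ have the same $p$ and $J$, and $J_{\varphi(\sigma)}$ decreases in $\sigma$. By reflection, it remains to prove (10) for translates of $a\eta_1-b\eta_2$, where $0\le a\le b$ and $b>0$.

**Step 2: An algebraic inequality.** Put $\sigma^2=a^2+b^2$, $d=\varphi(\sigma)$ and $d_1=\varphi(a)$. I claim that, for $p\in(0,1)$,

$$J_d(p)\big(1+bJ_d'(p)\big)\ge J_{d_1}(u)\qquad\text{whenever }u:=p+bJ_d(p)<1.\tag{11}$$

Write $w=1+dpq$, $c=b/w$ and $z=cp$. Then $u=p(1+c-z)$ and $1-u=q(1-z)$, so $0<z<1$. Define

$$A=(1-z)(1+c-z),\qquad B=w+c-2z,\qquad R=1+2b-w-(q-p)(b+c).$$

Both $A$ and $B$ are positive. The two sides of (11) are $pqB/w^2$ and $pqA/(1+d_1pqA)$. Expanding $w^2A=(w-bp)(w+bq)$ gives

$$B-w^2A=pq\,[\,b^2-d(1+2b)+dR\,].$$

Thus (11) is equivalent to $d_1AB+b^2-d(1+2b)+dR\ge0$. Multiply by $1+2\sigma$ and put $H=2b\sigma/(b+\sigma)$. The condition becomes

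$$(1+2\sigma)d_1AB+\sigma^2R\ge a^2(1+H).$$

Since $(1+2\sigma)d_1\ge a^2$ and $\sigma^2\ge2a^2$, it is enough to show that $R\ge0$ and $AB+2R\ge1+H$.

From $b\le\sigma\le3b/2$ and the definition of $d$,

$$d\le\frac\sigma2\le\frac{3b}4,\qquad H\le\frac{b+\sigma}2\le\frac{5b}4,\qquad2d\ge\sigma-\frac12\ge H-\frac12.$$

Also $b-c=dqz$, so $b+c\ge2b-d\ge H$. Using $dp\le3wz/4$, $q+z\le2$ and $w\ge1$,

$$R=dz-dp(q+z)+2z(w+1)\ge z\Big(d+\frac52\Big).$$

Hence $R\ge0$ and $2R\ge z(H+9/2)$. Next, $(c-z)(c-2z)\ge-z^2/4$ gives

$$(1+c-z)B=w(1-z)+b+c-2z+(c-z)(c-2z)\ge1+H-\frac{13}4z.$$

Multiplying by $1-z$ yields $AB\ge1+H-z(H+17/4)$. Therefore $AB+2R\ge1+H$, which proves (11).

**Step 3: A differential comparison.** Let $L_1(t)=\mathrm E\Lambda(t+a\eta_1)$ and $L_2(t)=\mathrm EL_1(t-b\eta_2)$. Then $L_2+bL_2'=L_1$. I show that

$$L_1'\le J_{d_1}(L_1)\text{ on }\mathbb R\quad\Longrightarrow\quad L_2'\le J_d(L_2)\text{ on }\mathbb R.\tag{12}$$

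Let $j(p)=L_2'(L_2^{-1}(p))$, which is at most $pq$. Let $\Theta(u)=\ell(u)+d_1u$, so that $\Theta'=1/J_{d_1}$. The hypothesis of (12) and inequality (11) give

$$\frac{\mathrm d}{\mathrm dp}\Theta(p+bj)\le\frac1j,\qquad\frac{\mathrm d}{\mathrm dp}\Theta(p+bJ_d)\ge\frac1{J_d},$$

the second wherever $p+bJ_d<1$.

Suppose $j(p_1)>J_d(p_1)$, and let $(p_0,p_1]$ be the maximal interval ending at $p_1$ on which $j>J_d$. On this interval $p+bJ_d<p+bj<1$. The function

$$Z(p)=\Theta(p+bj)-\Theta(p+bJ_d)$$

is positive and decreasing there, so its limit at $p_0$ is positive.

If $p_0>0$, that limit is zero because $j(p_0)=J_d(p_0)$. If $p_0=0$, then $J_d<j\le pq$ forces $j/p\to1$ and $J_d/p\to1$, and the limit is again zero. This contradiction proves (12).

For $a=0$, the hypothesis of (12) is the identity $\Lambda'=\Lambda(1-\Lambda)$. Hence (10) holds for all translates of $-b\eta_2$, for every $b>0$. By reflection, it holds for translates of $a\eta_1$. That is the hypothesis of (12) when $a>0$, so a second application completes the proof of (10).

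**Step 4: Attainment.** For $\varepsilon=-\sigma\eta_1$, the limit (6) equals

$$\frac{(1+\sigma)^2}{1+2\sigma}-1=\varphi(\sigma).$$

Hence $K=1/\varphi(\sigma)$ for this prior and for its reflection. $\square$

### A.7 Proof of Proposition 3(2)

**Step 1: The bound.** Let $V$ be uniform on $(0,1)$. Then $Q_\lambda(V)+\lambda\ell(V)$ has the law of $\lambda\xi-\varepsilon$, and $\ell(V)$ has the law of $\xi$. Taking variances gives the identity of Haagerup and Möller (2013) and Wang (2026):

$$\sigma^2=\operatorname{Var}Q_\lambda(V)+2\lambda\operatorname{Cov}(Q_\lambda(V),\ell(V)).$$

The function $Q_\lambda(p)-p/K$ is nondecreasing, so at $p=V$ it has nonnegative covariance with both $V$ and $\ell(V)$. Since $\operatorname{Var}V=1/12$ and $\operatorname{Cov}(V,\ell(V))=1/2$,

$$\sigma^2\ge\frac1{12K^2}+\frac\lambda K.$$

Solving for $K$ gives the bound. Equality holds exactly when $Q_\lambda$ is affine. In that case $L$ is determined up to location. So is the prior, because the logistic characteristic function has no zeros.

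**Step 2: The extremal density.** Let $\lambda=1$ and $d>0$. I construct a prior with $Q_1(p)=d(p-1/2)$. By Step 1 its variance is $d^2/12+d$, which can be any positive number. Under this prior, $e^\varepsilon$ has a law of the positive free multiplicative Brownian motion of Biane (1997). The following direct construction also gives the concavity of the density.

Let $\theta_0\in(0,\pi)$ solve $\theta_0\tan(\theta_0/2)=d/2$. For $\theta\in[0,\theta_0]$, define $\tau,\omega\ge0$ by

$$\cosh\tau=\frac{\sin\theta}\theta\Big(\theta\cot\theta+\frac d2\Big),\qquad\omega=\frac{\theta\sinh\tau}{\sin\theta}=\sqrt{\frac{d^2}4+d\,\theta\cot\theta-\theta^2},$$

using limits at $\theta=0$. Both vanish at $\theta_0$.

The functions $\theta\cot\theta$ and $\log(\sin\theta/\theta)$ are concave and strictly decreasing on $(0,\pi)$. Hence so are $\omega$ and $\log\cosh\tau$. The same holds for $\tau$, since the inverse of $\log\cosh$ on $[0,\infty)$ is concave and increasing.

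Thus $\theta\mapsto\tau+\omega$ has a concave decreasing inverse $\vartheta$ on an interval $[0,x_0]$. Define

$$f(x)=\frac{\vartheta(|x|)}{\pi d}\,\mathbf 1\{|x|\le x_0\}.$$

This function is symmetric and is concave on its support.

**Step 3: Verification.** For $|x|\le x_0$, put $\theta=\vartheta(|x|)$ and

$$\zeta(x)=\Lambda\big(\operatorname{sgn}(x)\tau+\mathrm i(\pi-\theta)\big)=\frac12+\frac{\operatorname{sgn}(x)\omega+\mathrm i\theta}d.$$

The second equality follows from

$$2\Lambda(\alpha+\mathrm i\beta)-1=\frac{\sinh\alpha+\mathrm i\sin\beta}{\cosh\alpha+\cos\beta}.$$

This arc and its conjugate form a closed convex curve $\mathcal C$. It encloses $[0,1]$, because $\omega>d/2$ at $\theta=0$.

Let $\Phi(\zeta)=\zeta e^{d(\zeta-1/2)}/(1-\zeta)$. At $\zeta(x)$ and its conjugate, $\Phi=-e^x$. For real $t$, the function $\Phi-e^t$ is therefore negative on $\mathcal C$. It has one simple pole inside, at $1$, so by the argument principle it has exactly one zero inside. That zero is the $p\in(0,1)$ with $\ell(p)+d(p-1/2)=t$. The residue theorem gives

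$$p-1=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{\zeta\,\Phi'(\zeta)}{\Phi(\zeta)-e^t}\,\mathrm d\zeta=\frac1{2\pi\mathrm i}\int_{-x_0}^{x_0}\big(\overline{\zeta(x)}-\zeta(x)\big)\Lambda(x-t)\,\mathrm dx=-\int\Lambda(x-t)f(x)\,\mathrm dx.$$

Letting $t\to-\infty$ shows that $\int f=1$. By symmetry, $p=\int\Lambda(t+x)f(x)\,\mathrm dx$. Hence $Q_1(p)=d(p-1/2)$. $\square$

### A.8 Proof of Proposition 4

For part 1, scale to $\lambda=1$. For the uniform prior on $[-a,a]$, direct integration gives

$$L^{-1}(p)=\log\frac{\sinh ap}{\sinh aq},\qquad Q_1'(p)=a\,[\mathcal L(ap)+\mathcal L(aq)],$$

where $\mathcal L(x)=\coth x-1/x$. The ratio $\mathcal L(x)/x=\sum_{k\ge1}2/(x^2+\pi^2k^2)$ is decreasing, so $\mathcal L$ is subadditive. Hence $Q_1'\ge a\mathcal L(a)=a\coth a-1$, with equality in the limit $p\to0$.

Now let $f\le1/(2a)$. Choose $X_*$ uniform on an interval of length $2a$ with $\mathrm E\Lambda(X_*)=p$. The density of $U$ minus that of $\Lambda(X_*)$ has pattern $(+,-,+)$. Lemma 2 gives $\mathrm EU^2\ge\mathrm E[\Lambda(X_*)^2]$. By (5), $Q_1'(p)$ is at least its value under the uniform prior.

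For part 2, integration by parts gives $J/\lambda=-\operatorname{Cov}(U,(f'/f)(\varepsilon))$. By the Cauchy–Schwarz inequality, $J^2\le\lambda^2\mathcal I\operatorname{Var}U$. Using both expressions in (5),

$$Q_\lambda'\,(\lambda+pq\,Q_\lambda')=\frac{\lambda^2\operatorname{Var}U}{J^2}\ge\frac1{\mathcal I}.$$

Since $pq\le1/4$, it follows that $\lambda/K+1/(4K^2)\ge1/\mathcal I$. Solving for $K$ gives the bound. $\square$

### A.9 Proof of Proposition 5

Let $M=\sup f$, which is finite.

**Step 1: The lower bound.** Proposition 2 gives $K(\lambda)\ge M$. If $f_+>0$, the upper end of the support is finite, and I translate it to zero. Dominated convergence gives $\mathrm Ee^{k\varepsilon/\lambda}\sim\lambda f_+/k$ for $k=1,2$. The right side of (6) then tends to $1/(2f_+)$, so $\liminf K(\lambda)\ge2f_+$. Reflection gives the bound $2f_-$.

**Step 2: The upper bound.** Consider any sequence of pairs $(\lambda,p)$ with $\lambda\to0$. After reflection and passage to a subsequence, assume that $p\le1/2$, and that either $p/\lambda\to\infty$ or $p\le C\lambda$ for a constant $C$.

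In the first case, the bound $J=\int\Lambda'f_X\le\lambda M$ and (5) give $\liminf Q_\lambda'(p)\ge1/M$.

In the second case, rewrite (5) as

$$Q_\lambda'(p)=\frac{\lambda\,\mathrm EU^2}{pJ}-\frac\lambda q.\tag{13}$$

Let $F$ be the prior distribution function, and let $S=(1-F(\varepsilon))/\lambda$. Then $S$ is uniform on $(0,1/\lambda)$, and $X=x(S)$ for a function $x$ whose chord slopes are at most $-1/M$. For small $\lambda$, we have $p\ge2C\lambda\,\Lambda(x(2C))$, so $x(2C)\le0$.

For $x\le0$, both $\Lambda(x)$ and $\Lambda'(x)$ lie between $e^x/4$ and $e^x$. In either expectation $p$ or $J$, the ratio of the contribution of $\{S>\lambda^{-1/2}\}$ to that of $\{2C<S<2C+1\}$ is therefore at most

$$4M\exp\big(-(\lambda^{-1/2}-2C-1)/M\big),$$

which tends to zero. With $\mathcal E=\{S\le\lambda^{-1/2}\}$, it follows that $p\sim\mathrm E[U;\mathcal E]$ and $J\sim J_{\mathcal E}:=\mathrm E[U(1-U);\mathcal E]$.

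On $\mathcal E$, we have $1-F(\varepsilon)\le\sqrt\lambda$. Hence $f(\varepsilon)\le M_\lambda$ there, for positive numbers $M_\lambda\to f_+$. The measure

$$\nu(\cdot)=\mathrm E[U(1-U);\ \mathcal E,\ U\in\cdot\,]$$

has mass $J_{\mathcal E}$ and density at most $\lambda M_\lambda$ on $(0,1)$. Therefore

$$\frac{\mathrm E[U^2;\mathcal E]}{\mathrm E[U;\mathcal E]}=\frac{\int u(1-u)^{-1}\,\mathrm d\nu}{\int(1-u)^{-1}\,\mathrm d\nu}\ge\frac{\int u\,\mathrm d\nu}{J_{\mathcal E}}\ge\frac{J_{\mathcal E}}{2\lambda M_\lambda}.$$

The first inequality holds because the weight $(1-u)^{-1}$ is increasing. The second holds because a measure with bounded density and given mass has the smallest mean when it is packed against zero.

Substituting in (13) gives

$$Q_\lambda'(p)\ge\frac{1-o(1)}{2M_\lambda}-2\lambda.$$

The right side tends to $1/(2f_+)$, read as infinity if $f_+=0$. Since the sequence was arbitrary, $\limsup K(\lambda)\le\max\{M,2f_-,2f_+\}$. $\square$
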